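\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sb}{\overline{\mathcal S}}

\title{Uniform Metrization of the Quadratic Sinkhorn Divergence with Critical Exponent $6/7$, and Error Bounds for Local Reconstruction of Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error analyses of Wasserstein losses rest on the triangle inequality and on coupling bounds. The debiased Sinkhorn divergence $S_\eps$ has no triangle inequality, and the lack of a coupling bound was recently identified as an obstacle to analyzing local Sinkhorn losses for random fields. We prove substitutes for both, for the quadratic cost and compactly supported measures on $\R^d$, with constants that depend only on $d$. Our main result gives a metric $\mathsf D_\eps$ such that $S_\eps$ lies between $\mathsf D_\eps^2$ and $\mathsf D_\eps^2+\eps^{1/7}(\mathsf D_\eps^2)^{6/7}$, up to a constant and a power of $\log(e+\eps/\mathsf D_\eps^2)$. The same upper bound holds for the geodesic Sinkhorn distance on any compact set. In both cases the exponent $6/7$ is optimal. We also show that $\sqrt{S_\eps}$ is $\sqrt{2d+1}$-Lipschitz in each argument for the $\infty$-Wasserstein distance. For bounded Lipschitz random fields, these results bound the Sinkhorn error of a trained model at the observed inputs by its local loss, a one-sample error and the neighborhood radius. No regularization bias or network complexity term appears.
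\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item In fixed dimension, the quadratic Sinkhorn divergence is H\"older-equivalent to a squared metric, uniformly in the regularization and in the size of the supports.
\item The critical exponent is $6/7$. It is attained by bimodal distributions.
\item For $L$-Lipschitz random fields, neighborhoods of radius $\delta$ change the square root of the population loss by at most $2\sqrt{2d+1}\,L\delta$.
\end{itemize}

\section{Introduction}

Reconstructing a random field from scattered observations means matching a conditional distribution at each input. Optimal transport provides natural losses for this task, and entropic regularization makes them cheap to evaluate \cite{cuturi}. The debiased Sinkhorn divergence $S_\eps$ \cite{gpc} is a standard choice, because it is smooth, positive definite and convex in each argument \cite{feydy}.

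Xia and Shen \cite{xs} train stochastic neural networks by averaging $S_\eps$ over small neighborhoods of the inputs. An error analysis of this method has to pass from the true conditional law to the pooled data, then to the pooled model, and then to the conditional law of the model. For the Wasserstein distance $W_2$, couplings bound the pooling steps and the triangle inequality adds the steps up. In the remark that closes their Appendix~B, Xia and Shen point out that no such coupling bound is available for $S_\eps$. They work through $W_2$ instead, which leaves a bias of order $\eps\log(1/\eps)$ that no amount of data removes. Other comparisons with $W_2$ also have an additive error of order at least $\eps$ \cite{genevay,feng}. They therefore cannot describe an accurately trained model, for which $S_\eps\ll\eps$.

The underlying question is how far $S_\eps$ is from a squared metric. Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini \cite{llmst} showed that $\sqrt{S_\eps}$ violates the triangle inequality, and built a geodesic distance $\mathsf d_S$ from the Hessian of $S_\eps$. They proved that $\mathsf d_S$ is equivalent to a kernel norm, with constants that blow up as $\eps\to0$. Lavenant, Luckhardt and Schmitzer \cite{lls} compared $S_\eps$ with $\mathsf d_S^2$ near the diagonal, for fixed $\eps$. Their upper bound on $S_\eps$ has a remainder measured in a stronger norm. The second-order expansion of Kokot and Luedtke \cite{kl} and the displacement smoothness estimates of Carlier, Chizat and Laborde \cite{ccl} also concern fixed $\eps$ on a bounded domain. We know of no published comparison of $S_\eps$ with a metric that holds down to the diagonal uniformly in $\eps$.

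We give such a comparison and determine its exponent. For the quadratic cost and compactly supported measures, we prove the following.
\begin{itemize}
\item If two measures are joined by a chain whose links have total $\sqrt{S_\eps}$-length $\sqrt\eta$, then their divergence is at most $\eta+\eps^{1/7}\eta^{6/7}$, up to a constant and logarithms of $\eps/\eta$. The constants depend on $d$, but not on $\eps$, the supports or the number of links. This metrizes $S_\eps$ and bounds it globally in terms of $\mathsf d_S$.
\item No metric below $\sqrt{S_\eps}$ admits an exponent larger than $6/7$, and neither does $\mathsf d_S$.
\item The function $\sqrt{S_\eps}$ is Lipschitz for the $\infty$-Wasserstein distance. This supplies the bound that was missing in \cite{xs}. Together with the first result, it gives a generalization bound for bounded Lipschitz models that may depend on the data.
\end{itemize}

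Section~\ref{sec:main} states the results, Section~\ref{sec:example} constructs the extremal example, and Section~\ref{sec:summary} lists what remains open. The longer proofs are in the appendices. Table~\ref{tab} collects the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\mathcal P_c(\R^d)$ & Compactly supported probability measures on $\R^d$\\
$S_\eps$, $W_\infty$ & Sinkhorn divergence, $\infty$-Wasserstein distance\\
$\mathsf D_\eps$, $\mathsf d_S$ & Largest metric below $\sqrt{S_\eps}$, geodesic Sinkhorn distance\\
$\Psi_\eps$ & The modulus in Eq.~\eqref{eq:Psi}\\
$\mu_{\bm x}$, $\hat\mu_{\bm x}$ & Conditional laws of the target and of the model\\
$\mu_{\bm x,\delta}$, $\mu^{\e}_{\bm x,\delta}$ & Population and empirical laws pooled over a $\delta$-neighborhood\\
\bottomrule
\end{tabular}
\end{table}

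\section{Metric inequalities for the Sinkhorn divergence and the local Sinkhorn loss}\label{sec:main}

For $\mu,\nu\in\mathcal P_c(\R^d)$ and $\eps>0$, let
\[
W_\eps^2(\mu,\nu)=\min_{\pi}\Big\{\int|y-y'|^2\,d\pi+\eps\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and let
\[
S_\eps(\mu,\nu)=W_\eps^2(\mu,\nu)-\tfrac12W_\eps^2(\mu,\mu)-\tfrac12W_\eps^2(\nu,\nu).
\]
On the measures supported in any fixed compact set, $S_\eps$ is nonnegative, weakly continuous and convex in each argument, and it vanishes only on the diagonal \cite{feydy}. For $p\ge1$ define
\begin{equation}\label{eq:Psi}
\Psi_\eps(\eta)=\big(\eta+\eps^{1/7}\eta^{6/7}\big)\log^{p}\!\big(e^{2p}+\eps/\eta\big),\qquad\Psi_\eps(0)=0 .
\end{equation}
The function $\Psi_\eps$ is continuous and increasing, and $\Psi_\eps(\eta)/\eta$ is decreasing.

\begin{theorem}[Chain inequality]\label{thm:chain}
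There are constants $C$ and $p$, depending only on $d$, such that for all $\eps>0$, all $m\ge1$ and all $\mu_0,\dots,\mu_m\in\mathcal P_c(\R^d)$,
\[
S_\eps(\mu_0,\mu_m)\le C\,\Psi_\eps(\eta),\qquad\text{where}\quad\sqrt\eta=\sum_{i=1}^m\sqrt{S_\eps(\mu_{i-1},\mu_i)} .
\]
\end{theorem}

The proof occupies Appendices~\ref{app:prelim}--\ref{app:chain}. From now on $C$ and $p$ are the constants of Theorem~\ref{thm:chain}. Uniformity in $m$ cannot be obtained by iterating a three-point inequality, since every iteration would lower the exponent. It is this uniformity that produces a metric. Define
\[
\mathsf D_\eps(\mu,\nu)=\inf\Big\{\sum_{i=1}^m\sqrt{S_\eps(\mu_{i-1},\mu_i)}\;:\;m\ge1,\ \mu_i\in\mathcal P_c(\R^d),\ \mu_0=\mu,\ \mu_m=\nu\Big\}.
\]
For a compact set $\mathcal X\subset\R^d$, let $\mathsf d_S$ be the geodesic Sinkhorn distance on $\mathcal P(\mathcal X)$ introduced in \cite{llmst}. By \cite[Eq.~(1.11) and Theorem~5.4]{lls},
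\begin{equation}\label{eq:dS}
\mathsf d_S^2(\mu,\nu)=\lim_{m\to\infty}\inf\Big\{m\sum_{i=1}^mS_\eps(\mu_{i-1},\mu_i)\;:\;\mu_i\in\mathcal P(\mathcal X),\ \mu_0=\mu,\ \mu_m=\nu\Big\}.
\end{equation}

\begin{theorem}[Uniform metrization and its exponent]\label{thm:metric}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathsf D_\eps$ is the largest metric on $\mathcal P_c(\R^d)$ below $\sqrt{S_\eps}$, and
\[
\mathsf D_\eps^2\le S_\eps\le C\,\Psi_\eps(\mathsf D_\eps^2).
\]
\item[(b)] For every compact $\mathcal X\subset\R^d$, we have $S_\eps\le C\,\Psi_\eps(\mathsf d_S^2)$ on $\mathcal P(\mathcal X)$.
\item[(c)] Let $d\ge1$ and $\alpha>6/7$. If $\eps^{1/7}\eta^{6/7}$ is replaced by $\eps^{1-\alpha}\eta^{\alpha}$ in Eq.~\eqref{eq:Psi}, then (b) fails for every choice of $C$ and $p$. So does the upper bound in (a), for $\mathsf D_\eps$ and for every other metric below $\sqrt{S_\eps}$.
\end{enumerate}
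\end{theorem}

\begin{proof}
By construction, $\mathsf D_\eps$ is the largest pseudometric below $\sqrt{S_\eps}$. Taking the infimum over chains in Theorem~\ref{thm:chain} gives the upper bound in (a), which also shows that $\mathsf D_\eps$ separates points. Eq.~\eqref{eq:dS} and the Cauchy--Schwarz inequality give $\mathsf D_\eps\le\mathsf d_S$, and (b) follows. Part (c) is proved in Example~\ref{ex}.
\end{proof}

There is no loss of exponent when a measure is perturbed by uniformly small displacements. Recall that $W_\infty(\mu,\mu')$ is the least $r$ for which some coupling of $\mu$ and $\mu'$ satisfies $|y-y'|\le r$ almost surely.

\begin{theorem}[Coupling inequality]\label{thm:coupling}
For all $\eps>0$ and $\mu,\mu',\nu\in\mathcal P_c(\R^d)$,
\[
\Big|\sqrt{S_\eps(\mu,\nu)}-\sqrt{S_\eps(\mu',\nu)}\Big|\le\sqrt{2d+1}\;W_\infty(\mu,\mu').
\]
In particular, $S_\eps\le(2d+1)W_\infty^2$.
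\end{theorem}

The proof is in Appendix~\ref{app:coupling}.

We now turn to the setting of \cite{xs}. The target is a random field $f(\bm x,\omega)\in\R^d$ with law $\mu_{\bm x}$, and the model is $\hat f(\bm x,\hat\omega)$ with law $\hat\mu_{\bm x}$. We observe $f(\bm x_j,\omega_j)$ at fixed inputs $\bm x_1,\dots,\bm x_N$, whose empirical measure is $\nu^{\e}$. Each observed input $\bm x$ has a fixed neighborhood, which consists of $N(\bm x,\delta)\ge1$ indices $j$ with $|\bm x_j-\bm x|\le\delta$.

Over this neighborhood, let $\mu^{\e}_{\bm x,\delta}$ and $\hat\mu^{\e}_{\bm x,\delta}$ be the empirical measures of $f(\bm x_j,\omega_j)$ and $\hat f(\bm x_j,\hat\omega_j)$. Let $\mu_{\bm x,\delta}$ and $\hat\mu_{\bm x,\delta}$ be the averages of $\mu_{\bm x_j}$ and $\hat\mu_{\bm x_j}$. The reconstruction error, the population local loss and the empirical local loss are
\[
\Sb_\eps=\int S_\eps(\mu_{\bm x},\hat\mu_{\bm x})\,d\nu^{\e},\qquad
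\Sb_{\eps,\delta}=\int S_\eps(\mu_{\bm x,\delta},\hat\mu_{\bm x,\delta})\,d\nu^{\e},\qquad
\Sb^{\e}_{\eps,\delta}=\int S_\eps(\mu^{\e}_{\bm x,\delta},\hat\mu^{\e}_{\bm x,\delta})\,d\nu^{\e}.
\]

\begin{assumption}\label{ass}
The maps $f$ and $\hat f$ are bounded, and they are $L$-Lipschitz in $\bm x$ for every value of the noise. The $\omega_j$ are independent copies of $\omega$. The model $\hat f$ may depend measurably on the observations. The $\hat\omega_j$ are copies of $\hat\omega$, drawn independently of $(\omega_1,\dots,\omega_N)$.
\end{assumption}

\begin{theorem}[Neighborhood bias and generalization]\label{thm:local}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:bias}
S_\eps(\mu_{\bm x,\delta},\mu_{\bm x})\le(2d+1)L^2\delta^2,\qquad
\big|\Sb_{\eps,\delta}^{1/2}-\Sb_\eps^{1/2}\big|\le2\sqrt{2d+1}\,L\delta .
\end{equation}
Let $\mu^{\e}_{\bm x}$ be the empirical measure of $N(\bm x,\delta)$ independent draws from $\mu_{\bm x}$, and put $\mathcal R=\int\E\,S_\eps(\mu_{\bm x},\mu_{\bm x}^{\e})\,d\nu^{\e}$. Then, with $C'$ depending only on $d$,
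\begin{equation}\label{eq:gen}
\E\,\Sb_\eps\le C'\,\Psi_\eps\big(\E\,\Sb^{\e}_{\eps,\delta}+\mathcal R+L^2\delta^2\big).
\end{equation}
\end{theorem}

The proof is also in Appendix~\ref{app:coupling}. Eq.~\eqref{eq:bias} is the direct neighborhood bound whose absence is noted in \cite{xs}. The generalization bounds of \cite{xs} concern the value of the loss at a fixed model, whereas Eq.~\eqref{eq:gen} applies to the trained model. Its right-hand side tends to zero at fixed $\eps$ when the loss, $\mathcal R$ and $\delta$ do. The sampling term $\mathcal R$ involves only the target. For fixed $\eps$ it is at most of order $1/\min_{\bm x}N(\bm x,\delta)$, with a constant that depends on $\eps$, $d$ and the bound on $f$ \cite{delbarrio}. We do not claim that the resulting statistical rate is optimal.

\section{An extremal example}\label{sec:example}

The worst case is an idealized bimodal law, like the first test problem of \cite{xs}. Two distant modes exchange very little mass under the entropic self-coupling, so a small imbalance between them is expensive. A path can first place a light atom halfway between the modes and then send the excess mass through it.

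\begin{example}\label{ex}
Let $\mathcal X$ consist of three collinear points $-r,0,r$, indexed by $-,0,+$. Let $k_{xy}=e^{-|x-y|^2/\eps}$ and $\theta=e^{-r^2/\eps}$, so that $k_{0\pm}=\theta$ and $k_{+-}=\theta^4$. We let $\theta\to0$, and all implied constants are absolute. Let $\mu^{\pm}$ put mass $\frac12\pm\theta^4$ at $r$ and the rest at $-r$. Every $\mu\in\mathcal P(\mathcal X)$ has a weight vector $a\ge0$ with $\mu_x=a_x(ka)_x$; see Appendix~\ref{app:prelim}.

\emph{The divergence.} Every coupling of $\mu^+$ and $\mu^-$ gives the pair $(r,-r)$ mass at least $2\theta^4$. All weights are at most $1$, so the reference measure $R_{ab}$ of Appendix~\ref{app:prelim} gives this pair mass at most $\theta^4$. By Eq.~\eqref{eq:hell},
\begin{equation}\label{eq:exlower}
S_\eps(\mu^+,\mu^-)\ge(\sqrt2-1)^2\,\eps\,\theta^4 .
\end{equation}

\emph{The geodesic distance.} Let $a(\tau)$ be a smooth path of weights with $a\cdot ka=1$, and put $q_x=a_x(k\dot a)_x$. Then $\sum_xq_x=0$. We write the inverse operator in \cite[Eq.~(2.10)]{lls} in variational form. The squared speed of the path for $\mathsf d_S$, divided by $\eps$, is then
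\[
\tfrac12\dot a\cdot k\dot a+\sup_{\varphi}\Big\{2\sum_x\varphi_xq_x-\sum_{\{x,y\}}(\varphi_x-\varphi_y)^2k_{xy}a_xa_y\Big\}
\le\tfrac12\dot a\cdot k\dot a+\sum_{\pm}\frac{q_\pm^2}{\theta a_0a_\pm}.
\]
The inequality comes from dropping the edge $\{+,-\}$. For $0\le\tau\le1$ take
\[
a_0=\theta^{7/3}\tau^2,\qquad a_\pm=\sqrt{A\pm\theta^4(1-\tau^2)},
\]
where $A(\tau)=\frac12+o(1)$ is determined by
\[
2A+2\theta^4a_+a_-+2\theta a_0(a_++a_-)+a_0^2=1 .
\]
This path starts at $\mu^+$ and ends at a symmetric measure. Differentiating the constraint gives $\dot a_\pm=O(\theta^{10/3}\tau)$. Hence
\begin{align*}
q_++q_-&=-q_0=O(\theta^{14/3}\tau),\\
q_+-q_-&=-2\theta^4\tau+\theta\dot a_0(a_+-a_-)+\theta^4(a_+\dot a_--a_-\dot a_+)=O(\theta^4\tau).
\end{align*}
The squared speed is therefore $\eps\,O(\theta^{14/3}+\theta^{8-10/3})=\eps\,O(\theta^{14/3})$. By reflection,
\begin{equation}\label{eq:exupper}
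\mathsf D_\eps^2(\mu^+,\mu^-)\le\mathsf d_S^2(\mu^+,\mu^-)=O(\eps\,\theta^{14/3}).
\end{equation}
Since $\theta^4=(\theta^{14/3})^{6/7}$, Eqs.~\eqref{eq:exlower} and \eqref{eq:exupper} prove Theorem~\ref{thm:metric}(c). One may fix $\eps$ and let $r\to\infty$, or fix $\mathcal X$ and let $\eps\to0$. In the second case, a larger exponent would require a constant that is exponentially large in $1/\eps$.
\end{example}

\section{Summary and conclusion}\label{sec:summary}

In fixed dimension, the quadratic Sinkhorn divergence is comparable to a squared metric above the scale $\eps$. Below that scale it is H\"older-equivalent to one, with critical exponent $6/7$. Sampling, pooling and training errors can therefore be added in the metric $\mathsf D_\eps$ and converted back once, however many of them there are. For the local Sinkhorn loss, this gives an error analysis that does not pass through $W_2$.

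Several questions remain. We do not know whether the logarithm in Eq.~\eqref{eq:Psi} is needed. The constants that our proof of Theorem~\ref{thm:chain} produces grow with $d$, and we have not optimized them. We have bounded $S_\eps$ in terms of $\mathsf d_S$ only from above; a uniform reverse bound would have to use the geometry of $\mathcal X$. Finally, the value $6/7$ comes from the Gaussian kernel, and other costs may have other exponents.

\appendix

\section{Preliminary estimates}\label{app:prelim}

Dilating space by $\sqrt{2/\eps}$ turns $S_\eps/\eps$ into the Sinkhorn divergence $S$ with cost $|x-y|^2/2$ and regularization $1$. We prove Theorems~\ref{thm:chain} and \ref{thm:coupling} for $S$. By weak continuity, we may take all probability measures in their statements to be finitely supported. In the appendices, $C$ denotes a constant that depends only on $d$ and may change from line to line. The letter $Q$ ranges over the half-open unit cubes of the integer lattice, and in Appendices~\ref{app:prelim}--\ref{app:chain} the letter $f$ denotes a potential.

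Let $k(x,y)=e^{-|x-y|^2/2}$ and $g(w)=(2/\pi)^{d/4}e^{-|w|^2}$, so that $k(x,y)=\int g(w-x)g(w-y)\,dw$. For a finite measure $a$, write $ka=\int k(x,\cdot)\,a(dx)$ and $\psi_a=g*a$. The norm $\|\cdot\|$ is that of $L^2(\R^d)$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

The optimal self-coupling of $\mu$ has the form $k\,a\otimes a$. We call $a$ the \emph{weight} of $\mu$. It satisfies
\begin{equation}\label{eq:weight}
\mu=(ka)\,a,\qquad\|\psi_a\|=1,\qquad a(Q)^2\le e^{d/2}\mu(Q).
\end{equation}
Let $b$ be the weight of $\nu$. Subtracting the self-costs shows that $S(\mu,\nu)$ is the minimum of $\int\log\frac{d\pi}{d(k\,a\otimes b)}\,d\pi$ over the couplings $\pi$. The minimizer is $e^{s}k\,a\otimes b$, where $s(x,y)=f(x)+h(y)$ for some functions $f$ and $h$. We add a midpoint variable $w$ by setting
\[
R_{ab}(dx,dw,dy)=a(dx)\,g(w-x)g(w-y)\,dw\,b(dy),\qquad P=e^sR_{ab}.
\]
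We call the probability measure $P$ the \emph{lifted plan} of $(\mu,\nu)$. The mass of $R_{ab}$ is $1-\frac12\|\psi_a-\psi_b\|^2$. With $\Phi(s)=se^s-e^s+1\ge0$, it follows that
\begin{equation}\label{eq:S}
S(\mu,\nu)=\int f\,d\mu+\int h\,d\nu=\int\Phi(s)\,dR_{ab}+\tfrac12\|\psi_a-\psi_b\|^2 .
\end{equation}
The weights, and the lower bound on $S$ by the last term, come from \cite{feydy,sejourne} and are central in \cite{llmst}. The variable $w$ is the midpoint of the Schr\"odinger bridge \cite{leonard}.

For finite measures, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ is a metric, and it decreases when one passes to marginals. Let $M_{ab}(dx,dw)=a(dx)g(w-x)\psi_b(w)\,dw$ be the $(x,w)$-marginal of $R_{ab}$. Since $(e^{s/2}-1)^2\le\Phi(s)$ and $\psi_a(\sqrt{\psi_a}-\sqrt{\psi_b})^2\le(\psi_a-\psi_b)^2$, we have
\begin{equation}\label{eq:hell}
H^2(P,R_{ab})\le S(\mu,\nu),\qquad H^2(M_{ab},M_{aa})\le\|\psi_a-\psi_b\|^2\le2S(\mu,\nu).
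\end{equation}
We change measure by two elementary inequalities, in which $H=H(P,P')$:
\begin{equation}\label{eq:change}
\begin{aligned}
\Big|\int F\,d(P-P')\Big|&\le2H\,\|F\|_{L^2(P')}+H^2\sup|F|,\\
\int F\,dP&\le2\int F\,dP'+2H^2\qquad\text{if }0\le F\le1 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:tails}
Let $(x,w,y)$ have law $P$, and write $S=S(\mu,\nu)$.
\begin{enumerate}
\item[(i)] There are functions $\zeta_1,\zeta_2$ with $\int e^{\zeta_1}d\mu\le C$ and $\int e^{\zeta_2}d\nu\le C$ such that $s(x,y)\le|x-y|^2+\zeta_1(x)+\zeta_2(y)$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$.
\item[(ii)] We have $|x-w|^2\le U+\zeta$, where $U\ge0$, $\E U\le2S$ and $\E e^{\zeta/2}\le C$.
\item[(iii)] Let $\xi$ be independent of $(x,w,y)$, with density $\kappa\propto e^{-|\cdot|}$. Then
\[
\E\big(\E[\,|x-w|^2\mid x+\xi\,]-C\big)_+\le CS .
\]
\end{enumerate}
By symmetry, (ii) and (iii) also hold with $y$ in place of $x$.
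\end{lemma}

\begin{proof}
Put $A=e^{-|\cdot|^2/4}*a$, which dominates both $ka$ and $\psi_a$. Split $a$ over the cubes and apply the Cauchy--Schwarz inequality and Eq.~\eqref{eq:weight}. This gives
\begin{equation}\label{eq:A}
A^2\le C\,e^{-|\cdot|^2/8}*\mu,\qquad\text{and hence}\qquad\sum_Q\sup_QA^2\le C .
\end{equation}

(i) Let $\alpha=e^fa$ and $\alpha'=e^hb$. For $x\in Q$ and $y\in Q'$, we have $k\ge e^{-|x-y|^2-4d}$ on $Q\times Q'$. Since $k\,\alpha\otimes\alpha'$ is a coupling of $\mu$ and $\nu$,
\[
\alpha(Q)\alpha'(Q')\le e^{|x-y|^2+4d}\sqrt{\mu(Q)\nu(Q')} .
\]
The pointwise bound follows with $e^{\zeta_1(x)}=e^{2d+f(x)}\sqrt{\mu(Q)}/\alpha(Q)$ and the analogous $\zeta_2$. By Eqs.~\eqref{eq:weight} and \eqref{eq:A}, $\int e^{\zeta_1}d\mu\le e^{2d}\sum_Q\sqrt{\mu(Q)}\,\sup_Qka\le C$.

(ii) Take $U=2(s-1)_+$ and $\zeta=|x-w|^2-2s+2$. Then $\E U\le2S$, because $(s-1)_+e^s\le\Phi(s)$. Also,
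$\E e^{\zeta/2}=e\int e^{|x-w|^2/2}dR_{ab}\le C\int A\psi_b\le C$.

(iii) Young's inequality gives $\frac12|x-w|^2e^s\le\Phi(s)+e^{|x-w|^2/2}$. Fix $o\in\R^d$, multiply by $\kappa(o-x)$, and integrate against $R_{ab}$. The left-hand side becomes
\[
\tfrac12(\kappa*\mu)(o)\;\E[\,|x-w|^2\mid x+\xi=o\,].
\]
The first term on the right is a nonnegative function of $o$ with integral at most $S$. For the second term, use $\kappa(o-x)\le\kappa(o-w)e^{|x-w|}$ and $A\psi_b\le2A^2+(\psi_a-\psi_b)^2$. By Eq.~\eqref{eq:A}, that term is at most
\[
C\kappa*(A\psi_b)\le C\kappa*\mu+C\kappa*(\psi_a-\psi_b)^2 .
\]
The last function has integral at most $CS$. Since $\kappa*\mu$ is the density of $x+\xi$, the claim follows.
\end{proof}

\section{A bound on the conductance of a nearby measure}\label{app:conductance}

The following lemma is the source of the exponent. It says that no small perturbation of a weight can bridge a bottleneck much better than the middle atom in Example~\ref{ex} does. Put $\rho(s)=\min(1,s^2)$, and note that $\rho(s+s')\le2\rho(s)+2\rho(s')$.

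\begin{lemma}\label{lem:cond}
Let $a$ and $c$ be the weights of two finitely supported probability measures, let $f$ be a real function on $\operatorname{supp}a$, and let $t>0$. Define
\[
\beta(z)=\inf_{\vartheta\in\R}\int\rho(f(x)-\vartheta)\,k(x,z)\,a(dx).
\]
If
\[
\iint\rho(f(x)-f(x'))\,k(x,x')\,a(dx)a(dx')\le t\qquad\text{and}\qquad\|\psi_a-\psi_c\|^2\le t^{7/6},
\]
then $\int\beta\,dc\le C\,t^{5/6}\log^C(e+1/t)$.
\end{lemma}

\begin{proof}
Since $\int\beta\,dc\le\int\psi_a\psi_c\le1$, we may assume that $t=e^{-2K^2}$ with $K\ge2$. In this proof, $\lesssim$ hides a factor $CK^C$.

\medskip\noindent\emph{Step 1: localization.}
The function $\beta$ is Lipschitz. For each $Q$, let $z_Q$ maximize $\beta$ on $\overline Q$, and let $\chi_Q(x)=e^{-|x-z_Q|^2/K^2}$. Set
\[
M_Q=\int\chi_Q\,d(a+c),\qquad t_Q=\int\chi_Q\beta\,da,\qquad n_Q=\int\chi_Q(\psi_a-\psi_c)^2,
\]
\[
\tau_Q=t+t_Q/M_Q^2+(n_Q/M_Q^2)^{6/7}.
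\]
Choosing $\vartheta=f(z)$ shows that $\int\beta\,da\le t$. Since $\sum_Q\chi_Q\lesssim1$, we get $\sum t_Q\lesssim t$ and $\sum n_Q\lesssim t^{7/6}$. Eq.~\eqref{eq:weight} and Young's convolution inequality on $\mathbb Z^d$ give $\sum M_Q^2\lesssim1$. H\"older's inequality now gives $\sum M_Q^2\tau_Q\lesssim t$, and then $\sum M_Q^2\tau_Q^{5/6}\lesssim t^{5/6}$. It therefore suffices to prove that $\beta(z_Q)c(Q)\lesssim M_Q^2\tau_Q^{5/6}$ for each $Q$.

Fix $Q$, translate $z_Q$ to $0$, divide $a$ and $c$ by $M_Q$, and drop the subscript. We now have $\tau\ge t$ and
\begin{equation}\label{eq:local}
\int\chi\,d(a+c)=1,\qquad\int\chi\beta\,da\le\tau,\qquad\int\chi(\psi_a-\psi_c)^2\le\tau^{7/6}.
\end{equation}
We must show that $\beta(0)c(Q)\lesssim\tau^{5/6}$. Since $\beta(0)\le ka(0)\le1$ and $c(Q)\le C$, we may assume that $\tau=e^{-2\ell^2}$ with $10d\le\ell^2\le K^2$. Thus $\tau^{5/6}=e^{-5\ell^2/3}$.

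\medskip\noindent\emph{Step 2: size and decay of $\beta$.}
Let $B=\{|x|\le3K\}$. By Eq.~\eqref{eq:local},
\[
a(B)\le e^9,\qquad\int_B\beta\,da\le e^9\tau,\qquad\int_{B^c}k(x,0)\,a(dx)\le e^{9-9K^2/2}\le\tau .
\]
We may assume that $\beta(0)>0$. Define $r>0$ by
\begin{equation}\label{eq:r}
\beta(0)=2e^9e^{-r^2\ell^2/2}.
\end{equation}
If $r^2\ge10/3$, we are done. Suppose that $r^2<10/3$, so that $\beta(0)\ge2\tau$.

For any $\vartheta$, the measure $\mathfrak m=e^{-9}\one_B\,\rho(f-\vartheta)\,a$ has mass at most $1$, and $k\mathfrak m(0)\ge e^{-r^2\ell^2/2}$. Let $X$ have law $k(\cdot,0)\mathfrak m/k\mathfrak m(0)$. Jensen's inequality gives
\[
1\ge k\mathfrak m(0)\,\E e^{|X|^2/2}\ge k\mathfrak m(0)\,e^{|\E X|^2/2},
\]
so $|\E X|\le r\ell$. By Jensen's inequality again,
\[
k\mathfrak m(y)=k\mathfrak m(0)\,e^{-|y|^2/2}\,\E e^{X\cdot y}\ge e^{-(r\ell+|y|)^2/2}.
\]
Taking the infimum over $\vartheta$, we obtain
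\begin{equation}\label{eq:harnack}
\beta(y)\ge e^9e^{-(r\ell+|y|)^2/2}\qquad(y\in\R^d).
\end{equation}

In particular, $\beta(y)\ge e^9e^{-r^2\ell^2}k(y,0)^2$. Also $\int_Bk(\cdot,0)\,da\ge\beta(0)/2$. The Cauchy--Schwarz inequality then gives
\[
e^9\tau\ge\int_B\beta\,da\ge e^9e^{-r^2\ell^2}\,\frac{(\beta(0)/2)^2}{a(B)}\ge e^{18}e^{-2r^2\ell^2}.
\]
Hence $1\le r^2<10/3$. Since $r\ell|y|\le\ell^2/4+r^2|y|^2$ and $r\ge1$, Eqs.~\eqref{eq:r} and \eqref{eq:harnack} imply
\begin{equation}\label{eq:decay}
\beta(0)\le Ce^{-\ell^2/2},\qquad\beta(y)\ge\tfrac12\beta(0)\,e^{-\ell^2/4-\frac32r^2|y|^2}.
\end{equation}

\medskip\noindent\emph{Step 3: a test function.}
By Eqs.~\eqref{eq:local} and \eqref{eq:decay}, $a$ has little mass near $0$. We transfer this to $c$ by testing against a product of two squared Dolph--Chebyshev windows, in the limiting form of van der Maas \cite{maas}. Let
\[
(p_1,s_1)=(\tfrac14,\tfrac13),\qquad(p_2,s_2)=(\tfrac34,\tfrac23),\qquad\text{so that}\quad\sum_jp_j=1,\quad\sum_jp_js_j=\tfrac7{12}.
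\]
For $\zeta\in\mathbb C^d$, with $\zeta\cdot\zeta=\sum_n\zeta_n^2$, define
\[
\Theta(\zeta)=\prod_{j=1}^2e^{-2p_js_j\ell^2}\cosh^2\!\Big(p_j\ell\sqrt{s_j(s_j\ell^2-r^2\,\zeta\cdot\zeta)}\Big).
\]
This function is entire, and it is nonnegative on $\R^d$. We claim that
\begin{align}
\Theta(y)&\ge1/C&&(y\in Q),\label{eq:T1}\\
\Theta(y)&\le\max\big\{e^{\ell^2/12-\frac32r^2|y|^2},\,e^{-7\ell^2/6}\big\}&&(y\in\R^d),\label{eq:T2}\\
\log|\Theta(w+iy)|&\le\min\big\{|y|^2+\tfrac12(r^2-1)\ell^2,\ 4\ell|y|\big\}&&(w,y\in\R^d).\label{eq:T3}
\end{align}

For real $y$ put $v=r^2|y|^2/\ell^2$. On $Q$ we have $v\le1/3$, so $\sqrt{s_j(s_j-v)}\ge s_j-v$. Hence $\Theta(y)\ge e^{-2r^2|y|^2}/16$ there, which is Eq.~\eqref{eq:T1}.

Next, the bound $|\cosh z|\le e^{|\operatorname{Re}z|}$ gives $\Theta(y)\le e^{\ell^2(V(v)-7/6)}$, where
\[
V(v)=\sum_j2p_j\sqrt{s_j(s_j-v)_+}\,.
\]
We use $2\sqrt{s(s-v)}\le s/\lambda+\lambda(s-v)$ for $\lambda>0$. For $v\le1/3$, take $\lambda=2$ for $j=1$ and $\lambda=4/3$ for $j=2$:
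\[
V(v)\le\tfrac14\big(\tfrac56-2v\big)+\tfrac34\big(\tfrac{25}{18}-\tfrac43v\big)=\tfrac54-\tfrac32v .
\]
For $1/3\le v\le2/3$, only $j=2$ contributes, and $\lambda=2$ gives $V(v)\le\frac34(\frac53-2v)=\frac54-\frac32v$. For $v\ge2/3$ we have $V(v)=0$. Since $\frac54-\frac76=\frac1{12}$, this proves Eq.~\eqref{eq:T2}.

For any complex vector $u$,
\[
2(\operatorname{Re}\sqrt{u\cdot u})^2=|u\cdot u|+\operatorname{Re}(u\cdot u)\le2|\operatorname{Re}u|^2 .
\]
Applying this to $u=(\sqrt{s_j}\,\ell,\ ir(w+iy))\in\mathbb C^{d+1}$ gives
\[
\log|\Theta(w+iy)|\le\sum_j2p_j\Big(\sqrt{s_j\ell^2(s_j\ell^2+r^2|y|^2)}-s_j\ell^2\Big).
\]
This is at most $2r\ell|y|\le4\ell|y|$. By the inequality $2\sqrt{AA'}\le r^2A+A'/r^2$, it is also at most $|y|^2+\frac7{12}(r^2-1)(1-r^{-2})\ell^2$. Since $1-r^{-2}\le7/10$, Eq.~\eqref{eq:T3} follows.

\medskip\noindent\emph{Step 4: comparison of $c$ with $a$.}
Let $F=\chi\Theta$, where $\chi(\zeta)=e^{-\zeta\cdot\zeta/K^2}$. Eqs.~\eqref{eq:decay} and \eqref{eq:T2} give $\beta(0)\Theta\le2e^{\ell^2/3}\beta+Ce^{-5\ell^2/3}$ on $\R^d$. By Eq.~\eqref{eq:local},
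\begin{equation}\label{eq:Fa}
\beta(0)\int F\,da\le Ce^{-5\ell^2/3}.
\end{equation}
Define $\check F(w)=\int F(w+iy)e^{-|y|^2}dy$. We have $|\chi(w+iy)|=\chi(w)e^{|y|^2/K^2}$. Use the first bound in Eq.~\eqref{eq:T3} for $|y|\le8K$ and the second for $|y|>8K$. This gives
\[
|\check F(w)|\lesssim e^{(r^2-1)\ell^2/2}\chi(w).
\]
The same bounds justify Fubini's theorem in the mean value formula for entire functions:
\[
F(x)=\pi^{-d}\int_{\mathbb C^d}F(x+\zeta)e^{-|\zeta|^2}d\zeta=\pi^{-d}\int\check F(w)e^{-|w-x|^2}dw\qquad(x\in\R^d).
\]
By Eqs.~\eqref{eq:r} and \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
\beta(0)\Big|\int F\,d(c-a)\Big|\lesssim e^{-\ell^2/2}\int\chi\,|\psi_c-\psi_a|\lesssim e^{-\ell^2/2}\tau^{7/12}=e^{-5\ell^2/3}.
\]
Finally, $c(Q)\le C\int F\,dc$ by Eq.~\eqref{eq:T1}. Adding Eq.~\eqref{eq:Fa} gives $\beta(0)c(Q)\lesssim\tau^{5/6}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

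By Eq.~\eqref{eq:S}, $S(\mu_0,\mu_m)$ is the expectation of $s(X,Y)$ under \emph{any} coupling $(X,Y)$ of the endpoints. Gluing the $m$ optimal plans would give a random walk whose spread grows with $m$. In Steps 1--3 we build a coupling that rarely moves. In Steps 4 and 5 we estimate $s$ along it.

Let $\eta_i=S(\mu_{i-1},\mu_i)$ and $\sqrt\eta=\sum_i\sqrt{\eta_i}$. We may assume that $m\ge2$ and $\eta>0$. For $1\le i<m$ put $\sigma_i=\sqrt{\eta_i}+\sqrt{\eta_{i+1}}$. Then $\sigma_i\le\sqrt\eta$ and $\sum_i\sigma_i\le2\sqrt\eta$. Let $a_i$ be the weight of $\mu_i$. By Eq.~\eqref{eq:hell} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:close}
H(M_{a_ia_n},M_{a_ia_i})\le\|\psi_{a_i}-\psi_{a_n}\|\le\sqrt{2\eta}\qquad(0\le i,n\le m).
\end{equation}
Let $P_i$ be the lifted plan of $(\mu_{i-1},\mu_i)$, and let $\lambda_i$ be the law of its midpoint. Set
\[
\ell=16\log(e+1/\eta),\qquad\Lambda=20\ell^2 .
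\]
In this appendix, $\lesssim$ hides a factor $C\ell^C$.

\medskip\noindent\emph{Step 1: cancelling the symmetric part of a transition.}
Fix $1\le i<m$ and draw $z\sim\mu_i$. Conditionally independently, complete $z$ to a sample of $P_i$ with last coordinate $z$, and to a sample of $P_{i+1}$ with first coordinate $z$. Call the two midpoints $w$ and $w'$, and call the whole sample a particle. The law $\gamma_i$ of $(w,w')$ couples $\lambda_i$ and $\lambda_{i+1}$.

Let $\gamma_i^0$ be the law of two copies of $w$ that are conditionally independent given $z$. This law is symmetric. By Eq.~\eqref{eq:hell}, the laws of $(z,w)$ and $(z,w')$ are both within Hellinger distance $C\sigma_i$ of $M_{a_ia_i}$. Hence
\begin{equation}\label{eq:sym}
H(\gamma_i,\gamma_i^0)\le C\sigma_i .
\end{equation}
Let $\gamma_i^\top$ be the transpose of $\gamma_i$, and let $j(w,w')\in[0,1]$ be the density of $(\gamma_i-\gamma_i^\top)_+$ with respect to $\gamma_i$. Then
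\begin{equation}\label{eq:j}
\|j\|_2\le2H(\gamma_i,\gamma_i^\top)\le C\sigma_i .
\end{equation}

Declare the particle \emph{active} with conditional probability $j(w,w')$. An active particle moves from $w$ to $w'$, and an inactive one stays at $w$. On the inactive event, $(w,w')$ has the symmetric law $\gamma_i\wedge\gamma_i^\top$. Call its common marginal $\lambda^0$. It follows that these moves still couple $\lambda_i$ and $\lambda_{i+1}$, and that $\lambda^0\le\lambda_i$ and $\lambda^0\le\lambda_{i+1}$.

Put $G=|w-z|+|w'-z|$. Call an active particle \emph{short} if $G\le\ell$, and \emph{long} otherwise. By Lemma~\ref{lem:tails}(ii), $G^2\le U+\zeta$ with $U\ge0$, $\E U\le C\sigma_i^2$ and $\E e^{\zeta/8}\le C$. If $G>\ell$, then $G^2\le2U+\zeta\one_{\{\zeta>\ell^2/2\}}$. Therefore
\begin{equation}\label{eq:long}
\Pb(\text{long})\le\E[G^2;\text{long}]\le C\sigma_i^2+\|j\|_2\,\big\|\zeta\one_{\{\zeta>\ell^2/2\}}\big\|_2\le C\sigma_i\sqrt\eta .
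\end{equation}

\medskip\noindent\emph{Step 2: rerouting the long moves.}
Long moves are rare, but a single trajectory might make many of them. We prevent this by letting long particles trade destinations with nearby inactive ones.

Give the particle an \emph{anchor} $o=z+\xi$, where $\xi$ has density $\kappa$ and is independent of everything else. By Lemma~\ref{lem:tails}(iii), there is $C_1=C_1(d)\ge1$ with $\E(\E[G^2\mid o]-C_1)_+\le C\sigma_i^2$. Call $o$ \emph{regular} if
\[
\E[G^2\mid o]\le2C_1\qquad\text{and}\qquad\E[j^2\mid o]\le1/16 .
\]
By Markov's inequality and Eq.~\eqref{eq:j}, the anchor is irregular with probability at most $C\sigma_i^2$. Consequently
\begin{equation}\label{eq:irr}
\E[G^2;\ o\text{ irregular}]\le C\sigma_i^2 .
\end{equation}
Call a particle \emph{idle} if it is inactive and $G^2\le8C_1$. For regular $o$ we have $\Pb(\text{long}\mid o)\le1/4$ and $\Pb(\text{idle}\mid o)\ge1/2$.

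Define a finite measure $\Pi$ on pairs of particles as follows. The first particle has the particle law restricted to the event that it is long and its anchor is regular. Given the first, the second has the conditional law of an idle particle with the same anchor. We mark the variables of the second particle with a tilde. With respect to the particle law, the second marginal of $\Pi$ has density
\[
\one_{\text{idle}}\one_{\text{regular}}\,\frac{\Pb(\text{long}\mid o)}{\Pb(\text{idle}\mid o)}\le1 .
\]
We may therefore remove from the coupling the moves $w\to w'$ and $\tilde w\to\tilde w$, weighted by $\Pi$, and insert the moves
\[
w\to\tilde w\quad(\text{type B}),\qquad\tilde w\to w'\quad(\text{type F}).
\]
The marginals and the short moves are unchanged. Long particles with irregular anchors keep their moves, which we also assign to type F.

Both inserted moves have length at most $\Gamma=G+|\xi|+|\tilde\xi|+\sqrt{8C_1}$. Put
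\[
n_0(o)=\one_{\text{regular}}\,\Pb(\text{long}\mid o),\qquad n_1(o)=\one_{\text{regular}}\,\E[(G+|\xi|)\one_{\text{long}}\mid o].
\]
For regular $o$ we have $\E[Gj\mid o]^2\le2C_1\E[j^2\mid o]$. By independence, $\||\xi|j\|_2\le C\|j\|_2$. Thus $\|n_0\|_2+\|n_1\|_2\le C\sigma_i$. For any function $\varphi\ge0$, the Cauchy--Schwarz inequality and the independence of $\xi$ give
\begin{equation}\label{eq:dual}
\int\Gamma\varphi(\tilde w)\,d\Pi\le2\E\Big[\one_{\text{inactive}}\,\varphi(w)\big(n_1(o)+(C+|\xi|)n_0(o)\big)\Big]\le C\sigma_i\|\varphi\|_{L^2(\lambda^0)}.
\end{equation}
Moreover, $\E[|\xi|^2n_0(o)]\le\ell^2\Pb(\text{long})+\|n_0\|_2\,\||\xi|^2\one_{\{|\xi|>\ell\}}\|_2$, and the last norm is at most $C\sqrt\eta$. With Eq.~\eqref{eq:long}, this gives
\begin{equation}\label{eq:diag}
\int\Gamma^2d\Pi\le C\,\E[G^2+|\xi|^2+1;\text{long}]+C\,\E[|\xi|^2n_0(o)]\lesssim\sigma_i\sqrt\eta .
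\end{equation}

\medskip\noindent\emph{Step 3: a coupling of the endpoints.}
Concatenate the modified couplings, with their labels, into a Markov chain $W_1,\dots,W_m$ with $W_i\sim\lambda_i$. Let $I_i$ be the indicator that move $i$ is short. Let $F_i$ be the length of move $i$ if it has type F, and $0$ otherwise. Define $B_i$ in the same way for type B. By $L^2$ duality, Eqs.~\eqref{eq:j}, \eqref{eq:irr} and \eqref{eq:dual} show that each of
\[
\E[I_i\mid W_i],\qquad\E[I_i\mid W_{i+1}],\qquad\E[F_i\mid W_i],\qquad\E[B_i\mid W_{i+1}]
\]
has $L^2$ norm at most $C\sigma_i$. By Eqs.~\eqref{eq:irr} and \eqref{eq:diag}, $\E[F_i^2+B_i^2]\lesssim\sigma_i\sqrt\eta$.

Let $\mathcal N=\sum I_i$, $F=\sum F_i$ and $B=\sum B_i$. For $i<n$, the Markov property gives
\[
\E[I_iI_n]=\E\big[\E[I_i\mid W_{i+1}]\,\E[I_n\mid W_n]\big]\le C\sigma_i\sigma_n .
\]
It also gives the usual compensator estimate
\[
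\E F^2\le\sum_i\E F_i^2+2\|F\|_2\sum_i\|\E[F_i\mid W_i]\|_2 ,
\]
and the same estimate for $B$ with time reversed. Let $\mathcal A$ be the event that some move has type F or B. Using Eq.~\eqref{eq:long} as well, we conclude that
\begin{equation}\label{eq:rare}
\E[\mathcal N(\mathcal N-1)]\le C\eta,\qquad\E[F^2+B^2]\lesssim\eta,\qquad\Pb(\mathcal A)\le C\eta .
\end{equation}

Draw $X$ from the conditional law of the first coordinate of $P_1$, given that its midpoint is $W_1$. Draw $Y$ from the conditional law of the last coordinate of $P_m$, given that its midpoint is $W_m$. Then $X\sim\mu_0$, $Y\sim\mu_m$ and $|X-Y|\le3\ell+Z$, where
\[
Z=(|X-W_1|-\ell)_++(|Y-W_m|-\ell)_++\ell(\mathcal N-1)_++F+B .
\]
Lemma~\ref{lem:tails}(ii) and Eq.~\eqref{eq:rare} give $\E Z^2\lesssim\eta$.

From now on let $a=a_0$, $b=a_m$ and $R=R_{ab}$, and let $s(x,y)=f(x)+h(y)$ belong to the pair $(\mu_0,\mu_m)$. We have $|X-Y|^2\le18\ell^2+2Z^2$. By Eq.~\eqref{eq:S} and Lemma~\ref{lem:tails}(i),
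\begin{equation}\label{eq:tail}
S(\mu_0,\mu_m)=\E\,s(X,Y),\qquad\E\,(s(X,Y)-\Lambda)_+\lesssim\eta .
\end{equation}
If $\eta\ge1$, then $\ell$ is bounded and Eq.~\eqref{eq:tail} gives $S(\mu_0,\mu_m)\le C\eta$. We may therefore assume that $\eta<1$.

\medskip\noindent\emph{Step 4: truncation.}
Define
\[
\phi=\log\frac{\psi_{e^fa}}{\psi_a},\qquad u(x,w)=f(x)-\phi(w),\qquad v(y,w)=h(y)+\phi(w),\qquad\mathcal E=\int\rho(u)\,dR .
\]
Then $\int e^u\,dR=\int\psi_a\psi_b\le1$ and $\int e^v\,dR=\int e^s\,dR=1$. By Eq.~\eqref{eq:close}, the mass of $R$ lies in $[1-\eta,1]$. By Eqs.~\eqref{eq:hell} and \eqref{eq:close}, the laws of $(X,W_1)$ and $(Y,W_m)$ are within Hellinger distance $C\sqrt\eta$ of the corresponding marginals $M_{ab}$ and $M_{ba}$ of $R$. Under $\Pb$ and $\E$, we write $u$ for $u(X,W_1)$ and $v$ for $v(Y,W_m)$.

Let $\mathcal A'=\mathcal A\cup\{\mathcal N\ge2\}\cup\{u>\Lambda\}\cup\{v>\Lambda\}$. The sets $\{u>\Lambda\}$ and $\{v>\Lambda\}$ have $R$-measure at most $e^{-\Lambda}\le\eta$. Hence $\Pb(\mathcal A')\le C\eta$, by Eqs.~\eqref{eq:change} and \eqref{eq:rare}.

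Let $T$ and $T'$ be the projections of $\R$ onto $[-\Lambda,\Lambda]$ and $[-3\Lambda,3\Lambda]$. With $D_i=\phi(W_i)-\phi(W_{i+1})$, we have $s(X,Y)=u+v+\sum_iD_i$. We claim that
\begin{equation}\label{eq:trunc}
\min\{s(X,Y),\Lambda\}\le Tu+Tv+\sum_iI_i\,T'D_i+3\Lambda(1+\mathcal N)\one_{\mathcal A'} .
\end{equation}
On $\mathcal A'$, the right-hand side is at least $\Lambda$. Off $\mathcal A'$, at most one $D_i$ is nonzero, and it comes from a short move. If that $D_i$ exceeds $3\Lambda$, the right-hand side is again at least $\Lambda$. Otherwise no truncation decreases its argument. This proves Eq.~\eqref{eq:trunc}. Since $\mathcal N\le1+\mathcal N(\mathcal N-1)$, its last term has expectation at most $C\Lambda\eta$.

The inequalities $x\le e^x-1-\rho(x)/3$ and $e^{Tu}\le e^u+e^{-\Lambda}$ give $\int Tu\,dR\le2\eta-\mathcal E/3$. Since $(Tu)^2\le\Lambda^2\rho(u)$, Eq.~\eqref{eq:change} yields
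\[
\E\,Tu\le2\eta-\mathcal E/3+C\Lambda\big(\sqrt{\eta\mathcal E}+\eta\big)\le C\Lambda^2\eta-\mathcal E/6 .
\]
The same argument gives $\E\,Tv\le C\Lambda^2\eta$.

The function $T'(\phi(w)-\phi(w'))$ is antisymmetric. It therefore integrates to zero against both $\gamma_i\wedge\gamma_i^\top$ and $\gamma_i^0$. Put $\mathcal D_i=\int\rho(\phi(w)-\phi(w'))\,d\gamma_i^0$. By Eqs.~\eqref{eq:change}, \eqref{eq:sym} and \eqref{eq:long},
\[
\E[I_i\,T'D_i]\le\int T'(\phi(w)-\phi(w'))\,d(\gamma_i-\gamma_i^0)+3\Lambda\,\Pb(\text{long})\le C\Lambda\,\sigma_i\big(\sqrt{\mathcal D_i}+\sqrt\eta\big).
\]
We sum over $i$ and use Eqs.~\eqref{eq:tail} and \eqref{eq:trunc}. This gives
\begin{equation}\label{eq:almost}
S(\mu_0,\mu_m)+\mathcal E/6\lesssim\eta+\sqrt\eta\,\max_i\sqrt{\mathcal D_i}\,.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Fix $i$, and let $(z,w)$ be as in Step 1. For every function $\vartheta$ on $\operatorname{supp}\mu_i$,
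\[
\mathcal D_i\le4\E\,\rho(\phi(w)-\vartheta(z)).
\]
By Eqs.~\eqref{eq:hell} and \eqref{eq:close}, the law of $(z,w)$ is within Hellinger distance $C\sqrt\eta$ of $M_{a_ia}$. This is the $(z,w)$-marginal of $R_{aa_i}(dx,dw,dz)$. The $(x,w)$-marginal of the same measure is $M_{aa_i}$, which is within $C\sqrt\eta$ of $M_{ab}$. Write
\[
\phi(w)-\vartheta(z)=\big(f(x)-\vartheta(z)\big)-u(x,w),
\]
apply the second inequality of Eq.~\eqref{eq:change} twice, and optimize over $\vartheta$. With $\beta$ as in Lemma~\ref{lem:cond}, we obtain
\[
\mathcal D_i\le C\Big(\mathcal E+\eta+\int\beta\,da_i\Big).
\]
Similarly, $f(x)-f(x')=u(x,w)-u(x',w)$. Integrating against $R_{aa}$ gives
\[
\iint\rho(f(x)-f(x'))\,k\,da\,da\le4\int\rho(u)\,dM_{aa}\le C(\mathcal E+\eta).
\]
Also $\|\psi_a-\psi_{a_i}\|^2\le2\eta$. Hence Lemma~\ref{lem:cond} applies with $c=a_i$ and $t=C_2(\mathcal E+\eta^{6/7})$, for a suitable $C_2=C_2(d)\ge2$. Since $\eta\le t\le2C_2$, it gives $\mathcal D_i\lesssim t^{5/6}$. Eq.~\eqref{eq:almost} and Young's inequality with exponents $12/5$ and $12/7$ now yield
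\[
S(\mu_0,\mu_m)+\mathcal E/6\le C\ell^C\sqrt\eta\;t^{5/12}\le\frac t{6C_2}+C\ell^C\eta^{6/7}.
\]
The terms $\mathcal E/6$ cancel, so $S(\mu_0,\mu_m)\lesssim\eta^{6/7}$. Undoing the dilation proves Theorem~\ref{thm:chain}.\qed

\section{Proofs of Theorems~\ref{thm:coupling} and \ref{thm:local}}\label{app:coupling}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We work in the dilated variables, where we put $\Delta=W_\infty(\mu,\mu')$. Approximate an optimal coupling by measures carried by finitely many points of its support. We may then assume that $\mu$ and $\mu'$ are the laws of $X$ and $X+D$ on a finite probability space $(\Omega,\Pb)$, with $|D|\le\Delta$.

For $\tau\in\R$, let $\mu_\tau$ be the law of $X_\tau=X+\tau D$, and let $q(\tau)=S(\mu_\tau,\nu)$. The entropic costs can be computed over couplings of $\Pb$ in place of $\mu_\tau$. Indeed, pushing a coupling forward does not increase its relative entropy, and pulling a density back preserves it. These finite problems are strictly convex with interior minimizers, so their values are smooth in $\tau$.

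The cross cost is a minimum of quadratics in $\tau$, each with second derivative $\E|D|^2$. Its second derivative is therefore at most $\Delta^2$.

Let $O(\tau)$ be the self-cost. It has cost function $c_\tau=\frac12|X_\tau-X'_\tau|^2$ on $\Omega^2$, and we call its optimal coupling $\pi_\tau$. Any self-coupling $\pi$ has objective value $O(\tau)+\mathrm{KL}(\pi\,\|\,\pi_\tau)$. The Gibbs variational principle gives
\[
O(\tau+t)\ge O(\tau)-\log\int e^{c_\tau-c_{\tau+t}}\,d\pi_\tau,
\]
with equality at $t=0$. Comparing second derivatives at $t=0$, we get
\[
O''(\tau)\ge\int\ddot c_\tau\,d\pi_\tau-\operatorname{Var}_{\pi_\tau}(\dot c_\tau)\ge-4\Delta^2\int|X_\tau-X_\tau'|^2\,d\pi_\tau\ge-4d\Delta^2 .
\]
The last step is \cite[Proposition~5.2]{feng}. It holds because $(d-|x|^2)e^{-|x|^2/2}$ has a nonnegative Fourier transform, so that $\iint(d-|x-x'|^2)\,k\,da\,da\ge0$ for every weight $a$.

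Thus $q\ge0$ and $q''\le M:=(2d+1)\Delta^2$ on all of $\R$. Minimizing the resulting quadratic upper bound on $q$ gives $(q')^2\le2Mq$. Hence $|\sqrt{q(1)}-\sqrt{q(0)}|\le\sqrt{M/2}$. Undoing the dilation gives the constant $\sqrt{2d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $j$ uniformly in the neighborhood of $\bm x$, and pair $f(\bm x_j,\omega)$ with $f(\bm x,\omega)$. This shows that $W_\infty(\mu_{\bm x,\delta},\mu_{\bm x})\le L\delta$, and the same holds for the model. Theorem~\ref{thm:coupling} and Minkowski's inequality in $L^2(\nu^{\e})$ give Eq.~\eqref{eq:bias}.

Realize $\mu_{\bm x}^{\e}$ as the empirical measure of $f(\bm x,\omega_j)$, with $j$ ranging over the neighborhood of $\bm x$. Then $W_\infty(\mu_{\bm x}^{\e},\mu_{\bm x,\delta}^{\e})\le L\delta$. Apply Theorems~\ref{thm:chain} and \ref{thm:coupling} to the chain
\[
\mu_{\bm x},\quad\mu^{\e}_{\bm x},\quad\mu^{\e}_{\bm x,\delta},\quad\hat\mu_{\bm x,\delta},\quad\hat\mu_{\bm x}.
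\]
We get $S_\eps(\mu_{\bm x},\hat\mu_{\bm x})\le C\Psi_\eps(\eta_{\bm x})$, where
\[
\eta_{\bm x}=S_\eps(\mu_{\bm x},\mu^{\e}_{\bm x})+S_\eps(\mu^{\e}_{\bm x,\delta},\hat\mu_{\bm x,\delta})+L^2\delta^2 .
\]
Given the observations, $\hat\mu^{\e}_{\bm x,\delta}$ has mean $\hat\mu_{\bm x,\delta}$. By convexity of $S_\eps$ in its second argument,
\[
\E\int\eta_{\bm x}\,d\nu^{\e}\le\bar\eta:=\E\,\Sb^{\e}_{\eps,\delta}+\mathcal R+L^2\delta^2 .
\]
If $\bar\eta=0$, then $\eta_{\bm x}=0$ almost surely and we are done. Otherwise, the two monotonicity properties of $\Psi_\eps$ give $\Psi_\eps(\eta_{\bm x})\le\Psi_\eps(\bar\eta)(1+\eta_{\bm x}/\bar\eta)$. Integrating proves Eq.~\eqref{eq:gen}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ccl} G. Carlier, L. Chizat and M. Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.} 30, 2024.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
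\bibitem{delbarrio} E. del Barrio, A. Gonz\'alez-Sanz, J.-M. Loubes and J. Niles-Weed. An improved central limit theorem and fast convergence rates for entropic transportation costs. \emph{SIAM J. Math. Data Sci.} 5, 2023.
\bibitem{feng} A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.
\bibitem{feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{genevay} A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{gpc} A. Genevay, G. Peyr\'e and M. Cuturi. Learning generative models with Sinkhorn divergences. \emph{AISTATS}, 2018.
\bibitem{kl} A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.
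\bibitem{llmst} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 43:1079--1144, 2026.
\bibitem{lls} H. Lavenant, J. Luckhardt and B. Schmitzer. Approximation and computation of the geodesic Sinkhorn distance. arXiv:2610.02007, 2026.
\bibitem{leonard} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34:1533--1574, 2014.
\bibitem{maas} G. J. van der Maas. A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.} 25:121--124, 1954.
\bibitem{sejourne} T. S\'ejourn\'e, J. Feydy, F.-X. Vialard, A. Trouv\'e and G. Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
\bibitem{xs} M. Xia and Q. Shen. A local Sinkhorn framework for conditional distribution reconstruction of multidimensional random fields. arXiv:2608.11613, 2026.
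\end{thebibliography}

\end{document}
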